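\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hx}{\hat{x}}

\title[Sharp bounds for aggregations]{Aggregations of quadratic inequalities: sharp bounds for definite triples and for generic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
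Let $S\subseteq\R^n$, $n\ge3$, be a nonempty set defined by $m$ strict quadratic inequalities, with $\conv(S)\ne\R^n$. Blekherman, Dey and Sun proved that $m^2-m$ good aggregations describe $\conv(S)$ if hidden hyperplane convexity holds and every triple of constraints has a positive definite linear combination. We show that the optimal bound is $\lfloor (m+1)^2/4\rfloor$. The upper bound needs only the condition on triples. It is attained by balls and complements of balls, in examples that have hidden hyperplane convexity when $n\ge5$. The case $m=3$ disproves their conjecture that six aggregations can be necessary.

We then consider generic systems, with no definiteness or hidden convexity assumption. If the intersection of \emph{all} good aggregations of a generic system is the convex hull, then the hull is already the intersection of convex components of at most $\lfloor (m+1)^2/4\rfloor$ of them, each combining at most two constraints. This bound is sharp as well. We also exhibit a system with hidden hyperplane convexity for which good aggregations fail to give the hull after almost every small perturbation.
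\end{abstract}

\maketitle

\section{Introduction}

An \emph{aggregation} of a system of inequalities is a nonnegative linear combination of its constraints. For a set $S$ given by strict quadratic inequalities, an aggregation is \emph{good} if its matrix has at most one negative eigenvalue and it is valid on $\conv(S)$. A finite description of $\conv(S)$ by good aggregations gives a second-order cone formulation of its closure in the original variables, with one cone for each aggregation. We study how many aggregations such a description needs. Throughout, $n\ge3$, $S\neq\emptyset$ and $\conv(S)\ne\R^n$.

Y{\i}ld{\i}ran \cite{Y} showed that two good aggregations suffice for two inequalities. Dey, Mu\~noz and Serrano \cite{DMS} showed that good aggregations give the hull of three inequalities that have a positive definite linear combination (PDLC). Blekherman, Dey and Sun \cite{BDS} extended this to any number $m$ of inequalities with hidden hyperplane convexity (HHC). If in addition every triple satisfies PDLC, they proved that $m^2-m$ aggregations suffice. They obtained the bound $2m$ for matrices spanning a three-dimensional space with PDLC, and conjectured that the value six is attained when $m=3$ \cite[Theorem 2.18, Proposition 2.22, Conjecture 3.2]{BDS}.

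The closest later work is by Blekherman and Dunbar \cite[Theorem 1.4]{BD}. They showed that four aggregations suffice for three closed inequalities with PDLC, provided that the set is the closure of its nonempty interior and has no points at infinity. An example that needs four appears in \cite[Example 2.21]{BDS}. For general $m$ we know of no earlier improvement of $m^2-m$, and of no superlinear lower bound under these hypotheses.

Put $\beta(m)=\lfloor (m+1)^2/4\rfloor$. This paper makes three contributions.

\begin{itemize}
\item The exact number of aggregations: If every triple satisfies PDLC, then $\beta(m)$ good aggregations describe the hull, whether or not HHC holds. For every $m\ge 2$ we construct such a system that needs $\beta(m)$, and it satisfies HHC when $n\ge5$. For matrices spanning at most three dimensions the sharp bound is $m+1$ (for $m\ge3$), and for at most four dimensions it is $3m-6$ (for $m\ge4$).

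\item A limit that does not depend on the sufficient condition: One might hope that weaker hypotheses would lead to richer descriptions, in which many constraints are combined at once. For generic coefficients this does not happen. Whenever good aggregations give the hull of a generic system, the convex components of at most $\beta(m)$ of them do, and each uses at most two constraints. Some generic systems of this kind need $\beta(m)$ inequalities even if arbitrary strict quadratic inequalities are allowed.

\item A necessary condition on triples: PDLC for every triple forbids three constraints from vanishing together. We prove a partial converse. If good aggregations give the hull of a generic system, then three constraints can vanish at a point of $\overline S\cap\partial\conv(S)$ only where $S$ locally agrees with its hull. It follows that the convex hull theorem for sphere constraints \cite[Theorem 2.15]{BDS} does not extend to ellipsoids, however close to spheres they are.
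\end{itemize}

Section~\ref{sec:main} states the results, and Section~\ref{sec:concl} gives conclusions and open questions. The proofs are in Sections~\ref{sec:upper}--\ref{sec:perturb}.

\section{Main Results}\label{sec:main}

\subsection{Notation and preliminaries}

Let $n\ge3$ and $m\ge2$, and write $[m]=\{1,\dots,m\}$. For $x\in\R^n$ let $\hx=(x,1)$. Given symmetric $(n+1)\times(n+1)$ matrices $Q_1,\dots,Q_m$, put
\[
f_i^h(w)=w^\top Q_iw,\qquad f_i(x)=f_i^h(\hx),\qquad S=\{x: f_i(x)<0,\ i\in[m]\},\qquad K=\conv(S).
\]
The system is \emph{nontrivial} if $S\ne\emptyset$ and $K\ne\R^n$. We use the following notation.

\begin{enumerate}
\item $A_i$ is the leading $n\times n$ block of $Q_i$, and $\langle Q,X\rangle=\tr(QX)$. The standard bases of $\R^m$ and $\R^n$ are $e_1,\dots,e_m$ and $u_1,\dots,u_n$.

\item $\Delta=\conv(e_1,\dots,e_m)$. For $\lambda\in\Delta$ let $Q_\lambda=\sum\lambda_iQ_i$, $f_\lambda=\sum\lambda_if_i$, $S_\lambda=\{x:f_\lambda(x)<0\}$ and $\supp\lambda=\{i:\lambda_i>0\}$.

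\item $\Omega$ is the set of good aggregations, that is, of $\lambda\in\Delta$ such that $K\subseteq S_\lambda$ and $Q_\lambda$ has at most one negative eigenvalue. If $S\neq\emptyset$ and $\lambda\in\Omega$, there are linear coordinates $(\tau,y,z)$ on $\R^{n+1}$, with $y$ or $z$ possibly absent, in which
\begin{equation}\label{eq:lorentz}
f^h_\lambda=\|y\|^2-\tau^2.
\end{equation}
This form is negative on two opposite open convex cones. So $S_\lambda$ has one or two components, each convex. We write $S_\lambda^+$ for the component that contains $K$.

\item Matrices satisfy PDLC if some real linear combination of them is positive definite. By separation, this holds if and only if no nonzero $X\succeq0$ is orthogonal to all of them. The condition that every triple satisfies PDLC refers to triples of distinct indices, and is vacuous for $m=2$.

\item The system satisfies HHC if $(f_1^h,\dots,f_m^h)$ maps every linear hyperplane of $\R^{n+1}$ onto a convex set.
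\end{enumerate}

We need two known facts.

\begin{enumerate}
\item[(F1)] If $K\ne\R^n$, then no $v$ satisfies $v^\top A_iv<0$ for all $i$. Otherwise $x\pm tv\in S$ for every $x$ and all large $t$.
\item[(F2)] HHC holds if $k\le n-2$ and all $f_i$ lie in the span of $\|x\|^2,1,x_1,\dots,x_k$. This is a special case of \cite[Theorem 2.8 and Lemma 2.5]{BDS}.
\end{enumerate}

Both of our upper bounds come from descriptions of the following shape.

\begin{definition}
A finite set $F\subseteq\Delta$ is \emph{bipartite} if one of the following holds.
\begin{itemize}
\item $F$ consists of at most two points on a single edge of $\Delta$.
\item For some nonempty $P\subseteq[m]$, the set $F$ consists of the vertices $e_i$, $i\in P$, and at most one interior point of each edge $[e_i,e_j]$ with $i\in P$ and $j\notin P$.
\end{itemize}
\end{definition}

A bipartite set has at most $\max_p\,p(m-p+1)=\beta(m)$ elements. This shape is familiar from Fourier--Motzkin elimination, and it was found for sphere constraints in \cite[Section 7]{BDS}.

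\subsection{The number of aggregations when every triple satisfies PDLC}

Let $d$ denote the dimension of the span of $Q_1,\dots,Q_m$.

\begin{theorem}[Upper bound]\label{thm:upper}
Consider a nontrivial system in which every triple satisfies PDLC. Then $K=\bigcap_{\lambda\in F}S_\lambda$ for some bipartite set $F\subseteq\Omega$. In particular, $\beta(m)$ good aggregations suffice. If $d\le4$ and $m\ge4$, then $3m-6$ suffice. If $d\le3$, then $m+1$ suffice.
\end{theorem}

\begin{corollary}\label{cor:three}
If a nontrivial system has $d=3$ and satisfies PDLC, then $m+1$ good aggregations describe $K$. Every nontrivial system of three inequalities with PDLC needs at most four.
\end{corollary}

The last statement disproves \cite[Conjecture 3.2]{BDS}. It gives the bound of \cite{BD} for strict inequalities, without regularity assumptions. Both results are proved in Section~\ref{sec:upper}. The next theorem, proved in Section~\ref{sec:lower}, shows that all three bounds are optimal, even if HHC is also assumed.

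\begin{theorem}[Lower bound]\label{thm:lower}
Let $n\ge3$. For each row of the table there is a nontrivial system of $m$ constraints with the listed properties, in which every triple satisfies PDLC and each constraint defines a ball or the complement of a ball.
\[
\begin{array}{c|c|c|c}
\text{constraints}&\text{span}&\text{good aggregations needed}&\text{HHC holds if}\\\hline
m\ge2&d\le5&\beta(m)&n\ge5\\
m\ge4&d\le4&3m-6&n\ge4\\
m\ge3&d=3&m+1&n\ge3
\end{array}
\]
\end{theorem}

\subsection{Generic systems}

Fix $n$ and $m$. A statement holds for \emph{generic} systems if it holds for all $(Q_1,\dots,Q_m)$ outside a semialgebraic set of positive codimension. Such an exceptional set is nowhere dense and has measure zero.

\begin{theorem}[Generic systems]\label{thm:generic}
The following holds for generic systems. Suppose that the system is nontrivial and that
\begin{equation}\label{eq:exact}
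K=\bigcap_{\lambda\in\Omega}S_\lambda^+ .
\end{equation}
Then:
\begin{enumerate}
\item $K=\bigcap_{\lambda\in F}S^+_\lambda$ for some bipartite set $F\subseteq\Omega$. In particular $|F|\le\beta(m)$.
\item If at least three of the $f_i$ vanish at a point $x\in\overline S\cap\partial K$, then $e_i\in\Omega$ for each of them, and $S$ coincides with $K$ near $x$.
\end{enumerate}
\end{theorem}

Since $K\subseteq S_\lambda^+\subseteq S_\lambda$, hypothesis \eqref{eq:exact} holds whenever $K=\bigcap_{\lambda\in\Omega}S_\lambda$. Finiteness is not assumed. Note that the conclusion uses the convex components $S_\lambda^+$, whereas Theorem~\ref{thm:upper} uses the whole sets $S_\lambda$. The proof is in Section~\ref{sec:generic} and rests on three ideas.

\begin{itemize}
\item By a dimension count, all good aggregations of three or more constraints together touch $\partial K$ in a set of dimension at most $n-2$.
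\item A singular aggregation of two constraints gives a reflection that preserves both. A generic third constraint does not respect this reflection, so it cannot meet the corresponding piece of $\partial K$.
\item The connectedness of $\partial K$ then forces the bipartite shape.
\end{itemize}

The next two results are proved in Section~\ref{sec:perturb}. The first shows that the generic bound is sharp, and that leaving the class of aggregations does not help.

\begin{proposition}\label{prop:any}
For all $n\ge3$ and $m\ge2$ there is a nonempty open set of nontrivial systems, with PDLC for every triple, for which $K$ is not the solution set of fewer than $\beta(m)$ strict polynomial inequalities in $x$ of degree at most two.
\end{proposition}

For the second, let $n\ge4$ and consider
\begin{equation}\label{eq:unstable}
f_1=\|x\|^2+x_1-1,\qquad f_2=\|x\|^2+x_2-1,\qquad f_3=1-\|x\|^2.
\end{equation}
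This system is nontrivial and satisfies HHC by (F2). So good aggregations give its convex hull, by \cite[Theorem 2.9]{BDS}.

\begin{proposition}[Instability]\label{prop:unstable}
Every generic system sufficiently close to \eqref{eq:unstable} is nontrivial and has $K\subsetneq\bigcap_{\lambda\in\Omega}S_\lambda^+$.
\end{proposition}

Genericity cannot be removed from Theorem~\ref{thm:generic}. The following illustration uses the repeated-eigenvalue argument of Wang and K{\i}l{\i}n\c{c}-Karzan \cite{WK}. A planar example that needs infinitely many aggregations, not necessarily good ones, appears in \cite{DMS}.

\begin{example}
On $\R^3\times\R^3$ let $f_1=\|y\|^2-1$, $f_2=\|z\|^2-1$ and $f_3=\frac12-y^\top z$. Each eigenvalue of $\sum\lambda_iA_i$ has multiplicity at least three. Hence $\lambda$ is good exactly when $f_\lambda$ is convex, that is, when $\lambda_3^2\le4\lambda_1\lambda_2$.

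A point $(y,z)$ satisfying all good aggregations has $f_1<0$ and $f_2<0$. The weights $(-f_2,-f_1,2\sqrt{f_1f_2})$ then give $f_3<\sqrt{f_1f_2}$. Choose $a,b$ with $a^2<-f_1$, $b^2<-f_2$ and $ab>f_3$, and a unit vector $w$ orthogonal to $y$ and $z$. Both points $(y,z)\pm(aw,bw)$ lie in $S$. So good aggregations describe $K$.

For each $t>0$ and all small $\varepsilon>0$, some point has $(f_1,f_2,f_3)=\varepsilon(-1,-t^2,t)$, because the required Gram matrix of $y,z$ is positive definite. By the arithmetic--geometric mean inequality, exactly one good aggregation excludes this point, namely the one proportional to $(t^2,1,2t)$. Thus uncountably many are needed.
\end{example}

\section{Conclusions and open questions}\label{sec:concl}

The bound $m^2-m$ of \cite{BDS} can be lowered to $\beta(m)$ and no further. For generic systems, no other sufficient condition for good aggregations can reach a hull that needs more than $\beta(m)$ convex components. Two questions remain.

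\begin{question}
Suppose that a generic nontrivial system satisfies $K=\bigcap_{\lambda\in\Omega}S_\lambda$. Do $\beta(m)$ of the whole sets $S_\lambda$ suffice? Our proof allows $\bigcap_{\lambda\in F}S_\lambda$ to have components other than $K$.
\end{question}

\begin{question}
Our lower bounds concern descriptions in the original variables. If every triple satisfies PDLC, does $\overline K$ have an extended formulation with $o(m^2)$ second-order cones?
\end{question}

\section{Proof of the upper bound}\label{sec:upper}

We follow the plan of \cite{Y,DMS,BDS}, which applies an S-lemma on each valid hyperplane. Connectedness of the set of good aggregations was used for $m=3$ in \cite{BD}. The new step is to choose the multipliers so that they form a connected set inside the edges of $\Delta$.

Our S-lemma uses Brickman's theorem \cite{B}: in dimension at least three, the image of the unit sphere under a pair of quadratic forms is convex. The reduction to active constraints is in the spirit of work on non-intersecting constraints \cite{YAB,AKW}.

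\begin{lemma}\label{lem:rankone}
Let $M_1,\dots,M_m$ be symmetric matrices of order at least three, every triple of which satisfies PDLC. If some $X\succeq0$ has $\langle M_i,X\rangle<0$ for all $i$, then some vector $w$ has $w^\top M_iw<0$ for all $i$.
\end{lemma}

\begin{proof}
Both hypotheses persist if we add a small positive multiple of the identity to each $M_i$. So it is enough to find a unit vector $w$ with $w^\top M_iw\le0$ for all $i$.

The set $\Sigma=\{X\succeq0:\tr X=1,\ \langle M_i,X\rangle\le0,\ i\in[m]\}$ is nonempty. Choose $X\in\Sigma$ for which $J=\{i:\langle M_i,X\rangle=0\}$ is as large as possible. By PDLC, $|J|\le2$. Let
\[
\Sigma_J=\{X'\succeq0:\tr X'=1,\ \langle M_i,X'\rangle=0,\ i\in J\}.
\]
Then $\Sigma_J\subseteq\Sigma$. Otherwise, on a segment from $X$ to a point of $\Sigma_J\setminus\Sigma$, the last point in $\Sigma$ would have a larger active set than $X$.

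The matrix $X$ is a convex combination of matrices $ww^\top$ with $\|w\|=1$. By Brickman's theorem, some unit vector $w$ therefore has $w^\top M_iw=0$ for $i\in J$. Then $ww^\top\in\Sigma_J\subseteq\Sigma$.
\end{proof}

Assume the hypotheses of Theorem~\ref{thm:upper}. Fix $x_0\in S$ and rescale the constraints so that $f_i(x_0)=-1$ for all $i$. This does not affect the statement to be proved.

\begin{proposition}\label{prop:gamma}
There is a compact connected set $\Gamma\subseteq\Omega$ with $K=\bigcap_{\lambda\in\Gamma}S_\lambda$ and the following property. For each $\lambda\in\Gamma$ there is a nonzero $Y\succeq0$ such that
\begin{equation}\label{eq:Y}
\langle Q_i,Y\rangle\le0\ \text{ for all } i,\qquad \langle Q_i,Y\rangle=0\ \text{ for } i\in\supp\lambda .
\end{equation}
In particular, by PDLC, $\Gamma$ lies in the union of the edges of $\Delta$.
\end{proposition}

\begin{proof}
Let $\mathcal H=\{h\in\R^{n+1}:h^\top\hx_0=1,\ h^\top\hx\ge0\text{ for all }x\in S\}$. This set is convex. Since $S$ is open, $\mathcal H$ is compact, and $h^\top\hx>0$ for all $h\in\mathcal H$ and $x\in S$. For $h\in\mathcal H$ and $\lambda\in\Delta$ put
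\[
\varphi(h,\lambda)=\min\{f_\lambda^h(w):w\in h^\perp,\ \|w\|=1\},\qquad \rho(h)=\max_{\lambda\in\Delta}\varphi(h,\lambda).
\]
The function $\varphi$ is continuous, and it is concave in $\lambda$. So the set $\Lambda(h)$ of maximizers is nonempty and convex, and $\{(h,\lambda):\lambda\in\Lambda(h)\}$ is compact. Hence $\Gamma=\bigcup_{h\in\mathcal H}\Lambda(h)$ is compact.

Suppose that $\Gamma$ were split into two disjoint nonempty closed sets. Each $\Lambda(h)$ would lie in one of them. This would split $\mathcal H$ into two disjoint nonempty closed sets, which is impossible. So $\Gamma$ is connected.

Fix $h\in\mathcal H$ and $\lambda\in\Lambda(h)$. By the minimax theorem there is $X\succeq0$ with $\tr X=1$, $Xh=0$ and $\langle Q_i,X\rangle\le\rho(h)$ for all $i$. Since $\langle Q_\lambda,X\rangle\ge\varphi(h,\lambda)=\rho(h)$, equality holds for $i\in\supp\lambda$.

We claim that $\rho(h)\ge0$. If not, Lemma~\ref{lem:rankone} on the $n$-dimensional space $h^\perp$ gives $w\in h^\perp$ with $f_i^h(w)<0$ for all $i$. By (F1), $w_{n+1}\ne0$. Then $w$ is a multiple of some $\hx$ with $x\in S$, which contradicts $h^\top\hx>0$. The claim follows, and $Y=X+\rho(h)\hx_0\hx_0^\top$ is nonzero, positive semidefinite and satisfies \eqref{eq:Y}.

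The form $f_\lambda^h$ is nonnegative on $h^\perp$ and negative at $\hx_0$, so $Q_\lambda$ has exactly one negative eigenvalue. The two convex cones on which the form is negative lie on opposite sides of $h^\perp$. All $\hx$ with $x\in S$ thus lie in the same cone, and $\lambda\in\Omega$.

Finally, let $x\notin K$. As $K$ is open and convex, some $h\in\mathcal H$ has $h^\top\hx=0$. Then $f_\lambda(x)\ge0$ for $\lambda\in\Lambda(h)$. Hence $K=\bigcap_{\lambda\in\Gamma}S_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the first claim it suffices to find a bipartite $F\subseteq\Gamma$ with $\Gamma\subseteq\conv(F)$. If $\Gamma$ contains no vertex of $\Delta$, then it is a segment inside one edge, and we take its endpoints.

Otherwise let $P=\{i:e_i\in\Gamma\}$. Suppose that $i,j\notin P$. Then $\Gamma\cap[e_i,e_j]$ lies in the interior of the edge, so it is both open and closed in $\Gamma$. It is not all of $\Gamma$, so it is empty. Let $F$ consist of the $e_i$ with $i\in P$ and, for each $i\in P$ and $j\notin P$, the point of $\Gamma\cap[e_i,e_j]$ nearest to $e_j$. Then $F$ is bipartite and $\Gamma\subseteq\conv(F)$.

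Now let $d\le4$. The polytope $\Pi=\conv(Q_1,\dots,Q_m)$ lies in the hyperplane $\langle Q,\hx_0\hx_0^\top\rangle=-1$, so it has dimension $d-1$. Deleting repeated constraints, and constraints that are not vertices of $\Pi$, does not change $S$. If $\Pi$ has at most three vertices, then $\min(\beta(m),\beta(3))$ aggregations suffice, which is within both bounds. Since the bounds increase with $m$, we may assume that the $Q_i$ are the distinct vertices of $\Pi$ and that $m\ge4$. We may also assume $P\ne\emptyset$, since otherwise $|F|\le2$.

If $\lambda\in\Gamma$ has support $\{i,j\}$, then by \eqref{eq:Y} and PDLC the functional $\langle\cdot,Y\rangle$ vanishes at $Q_i,Q_j$ and is negative at all other vertices. So $[Q_i,Q_j]$ is an edge of $\Pi$.

If $d=3$, then $\Pi$ is a polygon. Since $\Gamma$ is connected, $P$ is a set of consecutive vertices. Either $P=[m]$ and $|F|=m$, or exactly two edges of $\Pi$ leave $P$ and $|F|\le(m-1)+2$.

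If $d=4$, then the graph of $\Pi$ is planar. The edges leaving $P$ form a bipartite planar graph, so there are at most $2m-4$ of them. For $|P|\le m-2$ this gives $|F|\le3m-6$. For $|P|\ge m-1$ we have $|F|\le2m-2\le3m-6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:three}]
Keep only the constraints given by the distinct vertices of the polygon $\Pi$. Any three of them span the whole three-dimensional space, so they satisfy PDLC and Theorem~\ref{thm:upper} applies. The second statement is the case $m=3$ of that theorem.
\end{proof}

\section{Systems of spheres that attain the bounds}\label{sec:lower}

We place $q$ small balls along a circle. We then enclose them in $p$ large balls centered on the axis of the circle, so that every large sphere touches every small one. Enlarging the small balls slightly turns the $pq$ points of contact into $pq$ separate dents.

Let $p,q\ge1$. Choose distinct reals $a_1,\dots,a_p$ and put $\delta_i=\sqrt{1+a_i^2}$. Choose distinct unit vectors $v_1,\dots,v_q$ in the span of $u_2,u_3$, and $r>0$ with $2r<\|v_j-v_l\|$ for $j\ne l$. For $\varepsilon\ge0$ define the $m=p+q$ constraints
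\begin{equation}\label{eq:torus}
f_i=\|x-a_iu_1\|^2-(\delta_i+r)^2\quad(i\in[p]),\qquad g_j=(r+\varepsilon)^2-\|x-v_j\|^2\quad(j\in[q]),
\end{equation}
where $g_j$ is constraint number $p+j$.

\begin{lemma}\label{lem:torus}
For all small $\varepsilon>0$, every triple in \eqref{eq:torus} satisfies PDLC. Moreover, for all $i\in[p]$ and $j\in[q]$ there is a point $x^{ij}$ at which $f_i=g_j=0$, the gradients of $f_i$ and $g_j$ are linearly independent, and all other constraints are negative.
\end{lemma}

\begin{proof}
First let $\varepsilon=0$, and consider the spheres in $\R^{n+1}\supseteq\R^n$ with the same centers and radii. We show that no three of them meet.

The small closed balls are pairwise disjoint. Since $\|v_j-a_iu_1\|=\delta_i$, the $j$-th small sphere lies strictly inside the $i$-th large one, except for the point of contact
\[
y^{ij}=v_j+r(v_j-a_iu_1)/\delta_i .
\]
Its first coordinate $-ra_i/\delta_i$ determines $i$. So no point lies on one small and two large spheres, and all constraints other than $f_i,g_j$ are negative at $y^{ij}$. Finally, $x$ lies on the $i$-th large sphere exactly when $a_i$ is a zero of
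\[
a\longmapsto\|x\|^2-2ax_1-1-r^2-2r\sqrt{1+a^2}.
\]
This function is strictly concave, so it has at most two zeros.

Suppose that a nonzero $X=\left[\begin{smallmatrix}X_0&x\\x^\top&\tau\end{smallmatrix}\right]\succeq0$ is orthogonal to three constraint matrices. If $\tau=0$, then $x=0$ and the inner products equal $\pm\tr X_0\ne0$. So we may take $\tau=1$. Then $\tr X_0\ge\|x\|^2$, and the point $\bigl(x,\sqrt{\tr X_0-\|x\|^2}\bigr)$ lies on three of the spheres in $\R^{n+1}$. This is impossible. So every triple satisfies PDLC for $\varepsilon=0$, and hence for small $\varepsilon>0$.

For small $\varepsilon>0$, the distance $\delta_i$ between the centers lies strictly between the difference and the sum of the radii $\delta_i+r$ and $r+\varepsilon$. So the spheres $f_i=0$ and $g_j=0$ meet transversally. Let $x^{ij}$ be a common point. By compactness $x^{ij}\to y^{ij}$ as $\varepsilon\to0$, so the other constraints are negative at $x^{ij}$ for small $\varepsilon$.
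\end{proof}

\begin{proposition}\label{prop:torus}
For small $\varepsilon>0$ the system \eqref{eq:torus} is nontrivial, and every description of $K$ by good aggregations uses at least $p(q+1)$ of them.
\end{proposition}

\begin{proof}
The set $S$ is bounded and has points near $x^{11}$, so the system is nontrivial. Call the $p(q+1)$ functions $f_i$ and $f_i+g_j$ \emph{generators}. They are convex and negative on $S$, hence negative on $K$.

Let $\sum\lambda_if_i+\sum\mu_jg_j$ be a good aggregation, and put $L=\sum\lambda_i$ and $M=\sum\mu_j$. Its quadratic part is $(L-M)\|x\|^2$, so $L\ge M$. As in \cite[Section 7]{BDS}, it is therefore a nonnegative combination of generators, namely
\[
\sum_{i,j}\frac{\lambda_i\mu_j}{L}(f_i+g_j)+\Bigl(1-\frac ML\Bigr)\sum_i\lambda_if_i .
\]

At $x^{ij}$ the generators $f_i$ and $f_i+g_j$ vanish with independent gradients, and all other generators are negative. So for each generator there is a point at which it vanishes and all others are negative. This point is outside $K$, and a good aggregation that excludes it must be a multiple of that generator. Thus every generator is needed.
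\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The functions in \eqref{eq:torus} lie in the span of $\|x\|^2,1,x_1,x_2,x_3$. For the first row take $p=\lceil m/2\rceil$ and $q=\lfloor m/2\rfloor$, so that $p(q+1)=\beta(m)$. For the second row take $p=m-2$, $q=2$ and $v_1=-v_2=u_2$, so that no linear term in $x_3$ occurs.

For the third row let $\pi(x)=(x_1,\|x\|^2)$. Its image is $\{(s,t):t\ge s^2\}$. Take an open convex $m$-gon $C=\{\ell_i<0,\ i\in[m]\}$, with the $\ell_i$ affine, whose closure lies in $\{t>s^2\}$. Choose it with no vertical side and exactly one lower side, and put $f_i=\ell_i\circ\pi$. The set $S$ is nonempty and bounded. Any three $\ell_i$ are linearly independent, so any three $f_i$ have $1+\|x\|^2$ in their span. Thus every triple satisfies PDLC.

The open polyhedron $R=C-\R_+(0,1)$ has $m+1$ sides: the $m-1$ upper sides of $C$ and two vertical rays. The set $\pi^{-1}(R)$ is convex and contains $S$. Each side of $R$ has a relative interior point of the form $\pi(x)$, and then $x\notin K$. A good aggregation has the form $\ell\circ\pi$, where $\ell$ is affine, is negative on $C$ and has a nonnegative coefficient of $t$. So $\ell$ is negative on $R$. If the aggregation excludes $x$, then $\{\ell=0\}$ is the line through that side. Hence $m+1$ aggregations are needed.

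In all three cases the statement about HHC follows from (F2).
\end{proof}

\section{Proof of Theorem~\ref{thm:generic}}\label{sec:generic}

\subsection{Genericity conditions}

Dimensions are those of semialgebraic sets, and a set of negative dimension is empty. We use the following counting principle, which is a standard consequence of semialgebraic triviality \cite[Section 9.3]{BCR}.

Let $Y$ be a semialgebraic set of parameters with $\dim Y\le a$, let $\mathcal Q$ be a finite-dimensional real vector space, and let $E\subseteq Y\times\mathcal Q$ be semialgebraic. Suppose that for each $y$ the set $\{Q:(y,Q)\in E\}$ lies in a subspace of codimension $c$. Then $\dim E\le a+\dim\mathcal Q-c$. Hence $\dim\{y:(y,Q)\in E\}\le a-c$ for generic $Q$.

When $\lambda$ is fixed and $\lambda_i\ne0$, we may use $Q_\lambda$ in place of $Q_i$ as a coordinate on the space of systems. Requiring $\ker Q_\lambda$ to contain a given $k$-dimensional subspace imposes $k(n+1)-\binom k2$ independent linear conditions.

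\begin{lemma}\label{lem:G}
Generic systems have the following properties.
\begin{enumerate}
\item[(G1)] For each nonzero $w\in\R^{n+1}$, the vectors $Q_iw$ with $f_i^h(w)=0$ are linearly independent. The same holds for $A_1,\dots,A_m$ on $\R^n$.
\item[(G2)] $\dim\ker Q_\lambda\le|\supp\lambda|-1$ for every $\lambda\in\Delta$.
\item[(G3)] Let $B$ be the union of all simplices with affinely independent vertices $x_0,\dots,x_k\in\R^n$, $k\ge0$, for which some $\lambda\in\Delta$ with $|\supp\lambda|\ge3$ satisfies
\begin{equation}\label{eq:contact}
f_i(x_a)=0\quad(i\in\supp\lambda,\ 0\le a\le k),\qquad \dim\operatorname{span}(Q_\lambda\hx_0,\dots,Q_\lambda\hx_k)\le1 .
\end{equation}
Then $\dim B\le n-2$.
\end{enumerate}
\end{lemma}

By (G1), the gradients of the constraints vanishing at a point $x\in\R^n$ are linearly independent. Indeed, a combination of the corresponding $Q_i\hx$ is orthogonal to $\hx$, so it is zero once its first $n$ entries are zero. These constraints can therefore be used as some of the local coordinates at $x$.

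\begin{proof}
(G1) Consider a dependency with coefficient vector $\lambda$ and a fixed support of size $s$. The pair $(w,\lambda)$, each up to scaling, has $n+s-1$ parameters. The equation $Q_\lambda w=0$ imposes $n+1$ conditions, and the vanishing of the other $s-1$ forms at $w$ imposes $s-1$ more. So generically there is no such pair. The same count with $n-1$ in place of $n$ applies to the $A_i$.

(G2) Fix a support of size $s$. We may assume $s\le n+1$. The choice of $\lambda$ and of an $s$-dimensional subspace has $s-1+s(n+1-s)$ parameters. This is less than the number $s(n+1)-\binom s2$ of conditions for the subspace to lie in $\ker Q_\lambda$.

(G3) Assume (G1) and (G2), and fix $k$ and a support of size $s\ge3$. For $k=0$ the points in question form a set of dimension at most $n-3$, by (G1).

Let $k\ge1$. By (G1), $Q_\lambda\hx_0\ne0$, so $Q_\lambda\hx_a=c_aQ_\lambda\hx_0$ for some scalars $c_1,\dots,c_k$. The vectors $\hx_a-c_a\hx_0$ span a $k$-dimensional subspace $V\subseteq\ker Q_\lambda$ with $\hx_0\notin V$. By (G2), $k\le s-1$.

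The data $(x_0,\dots,x_k,\lambda,c)$ have $n(k+1)+(s-1)+k$ parameters. They impose the following independent conditions:
\begin{itemize}
\item $k(n+1)-\binom k2$ conditions for $V\subseteq\ker Q_\lambda$;
\item one condition for $f_\lambda(x_0)=0$;
\item $(s-1)(k+1)$ conditions for the other $s-1$ forms to vanish at $\hx_0,\dots,\hx_k$.
\end{itemize}
So for generic systems the admissible data have dimension at most $n-1-k(s-1)+\binom k2$. Choosing a point of the simplex adds $k$ parameters. The total is
\[
n-1-\tfrac12k(2s-3-k).
\]
This is less than $n-1$, since $2s-3-k\ge s-2\ge1$.
\end{proof}

One more condition concerns the singular members of a pencil. For $n=3$ it is classical that their zero sets are cones ruled by secants of the base curve; see \cite{RS} for the role of these cones in convex hulls.

Assume (G1) and (G2). Each $Q_i$ is nonsingular, so each edge of $\Delta$ contains finitely many $\lambda$ with $\det Q_\lambda=0$. Take such a $\lambda$, with support $\{i,j\}$, and let $z$ span $\ker Q_\lambda$. Then $f_i^h(z)\ne0$, since otherwise also $f_j^h(z)=0$ and (G1) fails at $z$. Define the reflection
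\[
\sigma(w)=w-2\,\frac{w^\top Q_iz}{z^\top Q_iz}\,z .
\]
It preserves $f_i^h$ and $f_\lambda^h$, and hence $f_j^h$. So it acts as an involution on
\[
Z_{ij}=\{[w]\in\R\mathbb P^n:f_i^h(w)=f_j^h(w)=0\},
\]
which by (G1) is empty or a manifold of dimension $n-2$. Expanding $f_i^h(w+tz)$ shows the following.
\begin{enumerate}
\item[(R)] If $[w]\in Z_{ij}$, then the line through $[w]$ and $[z]$ meets $Z_{ij}$ only at $[w]$ and $[\sigma w]$.
\end{enumerate}

\begin{lemma}\label{lem:G4}
Generic systems also have the following property.
\begin{enumerate}
\item[(G4)] For each such $\lambda$, and all $k,l\notin\{i,j\}$ (possibly equal),
\[
\dim\{[w]\in Z_{ij}:f_k^h(w)=f_l^h(\sigma w)=0\}\le n-4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The set of systems violating (G4) is semialgebraic. So it suffices to fix a generic pair $Q_i,Q_j$ and one of its finitely many reflections, and to prove the bound for generic $Q_k,Q_l$.

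At points with $[\sigma w]\ne[w]$, the two equations are independent conditions, even if $k=l$. These points contribute dimension at most $(n-2)-2$.

Since $[z]\notin Z_{ij}$, a fixed point $[w]\in Z_{ij}$ satisfies $w^\top Q_iz=0$, and hence $w^\top Q_jz=0$. The vectors $Q_iw,Q_jw,Q_iz$ are then independent. Indeed, the first two are independent and orthogonal to $z$, while the third is not orthogonal to $z$. So the fixed points have dimension at most $n-3$, and the condition $f_k^h(w)=0$ generically lowers this bound by one.
\end{proof}

\subsection{Reduction to finitely many aggregations}

For the rest of this section, consider a nontrivial system that satisfies (G1)--(G4) and \eqref{eq:exact}. Let $T=\{x:f_i(x)\le0,\ i\in[m]\}$. By (G1), $T=\overline S$.

If $T$ were unbounded, some $v\ne0$ would have $v^\top A_iv\le0$ for all $i$. By (G1) for the $A_i$, a small change of $v$ would make all these inequalities strict, contrary to (F1). Hence $T$ is compact, $\overline K=\conv(T)$, and $\partial K$ is homeomorphic to a sphere of dimension $n-1$. For $\lambda\in\Omega$ define the compact set
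\[
D_\lambda=\{x\in\overline K:f_\lambda(x)=0\}\subseteq\partial K .
\]

\begin{lemma}\label{lem:contact}
Write $x\in\overline K$ as a convex combination, with positive weights, of affinely independent points $x_0,\dots,x_k\in T$. If $\lambda\in\Omega$ and $x\in D_\lambda$, then \eqref{eq:contact} holds, and $\ker Q_\lambda$ contains a $k$-dimensional subspace of $\operatorname{span}(\hx_0,\dots,\hx_k)$. In particular, $D_\lambda\subseteq T$ if $Q_\lambda$ is nonsingular.
\end{lemma}

\begin{proof}
Use the coordinates \eqref{eq:lorentz}, with the sign of $\tau$ chosen so that $\tau\ge\|y\|$ on $\overline K\times\{1\}$. At $\hx$ we have $\tau=\|y\|$. By the equality case of the triangle inequality, every $\hx_a$ has $\tau=\|y\|$, and their $(\tau,y)$-parts lie on one ray. So the vectors $Q_\lambda\hx_a$ lie on one line, and $f_\lambda(x_a)=0$. As $x_a\in T$, this forces $f_i(x_a)=0$ for $i\in\supp\lambda$. The statement on the kernel follows by rank and nullity.
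\end{proof}

\begin{proposition}\label{prop:finite}
There is a finite set $F\subseteq\Omega$ with the following properties.
\begin{enumerate}
\item[(a)] Each $\lambda\in F$ is a vertex of $\Delta$, or has support of size two and $\det Q_\lambda=0$.
\item[(b)] The sets $D_\lambda$, $\lambda\in F$, cover $\partial K$, and no proper subfamily does.
\item[(c)] $K=\bigcap_{\lambda\in F}S_\lambda^+$.
\item[(d)] Each closed edge of $\Delta$ contains at most two points of $F$.
\item[(e)] Near each point of $T$, the set $K$ coincides with $\bigcap_{\lambda\in F}S_\lambda$.
\end{enumerate}
\end{proposition}

\begin{proof}
A point of $\overline K$ with $f_\lambda<0$ lies in $S_\lambda^+$. So by \eqref{eq:exact} the sets $D_\lambda$, $\lambda\in\Omega$, cover $\partial K$. Let $F_0$ be the finite set of all $\lambda\in\Omega$ of the form in (a), and let $\lambda\in\Omega\setminus F_0$. If $|\supp\lambda|\ge3$, then $D_\lambda\subseteq B$ by Lemma~\ref{lem:contact}. Otherwise $\lambda$ has support $\{i,j\}$ and $Q_\lambda$ is nonsingular, so $D_\lambda\subseteq\{f_i=f_j=0\}$.

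By (G1) and (G3), the sets $D_\lambda$ with $\lambda\in F_0$ therefore cover $\partial K$ outside a set of dimension at most $n-2$. Their union is dense and closed in $\partial K$, so it is all of $\partial K$. Let $F\subseteq F_0$ index a minimal subcover. This gives (a) and (b).

The convex set $\bigcap_{\lambda\in F}S_\lambda^+$ contains $K$ and misses $\partial K$, which gives (c). If $\mu$ lies strictly between $\lambda,\lambda'\in F$, then $D_\mu\subseteq D_\lambda$. So minimality gives (d).

For (e), let $x\in T$ and $\lambda\in F$. Either $f_\lambda(x)<0$, or $f_\lambda(x)=0$ and $\nabla f_\lambda(x)\ne0$ by (G1). In both cases $x$ has a neighborhood $U$ with $U\cap S_\lambda$ connected. This set meets $K$, so it lies in $S_\lambda^+$. Now (e) follows from (c).
\end{proof}

\subsection{A singular aggregation avoids all other constraints}

\begin{lemma}\label{lem:avoid}
Let $\lambda\in F$ have support $\{i,j\}$, and let $W=\{x\in T:f_i(x)=f_j(x)=0\}$. Then no other constraint vanishes at a point of $W$. Moreover, $D_\lambda\cap D_\mu=\emptyset$ for each $\mu\in F$ outside the edge $[e_i,e_j]$.
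\end{lemma}

\begin{proof}
Regard $W$ as a compact subset of $Z_{ij}$, and let $\sigma$ be the reflection attached to $\lambda$. Let $W^\circ\subseteq W$ be the set on which all other constraints are negative. In the local coordinates given by (G1), $W$ is an orthant times a linear space. Hence $W^\circ$ is dense in $W$ and is the interior of $W$ in $Z_{ij}$. Also, $W\setminus W^\circ$ is empty or has dimension exactly $n-3$.

Let $y\in D_\lambda\setminus W$. The kernel of $Q_\lambda$ is spanned by a single vector $z$. By Lemma~\ref{lem:contact}, $y$ lies between two distinct points of $W$ on a line through $[z]$. By (R), $\sigma$ exchanges these two points.

We claim that $\sigma W=W$. Let $x\in W^\circ$. The members of $F$ that vanish at $x$ lie on $[e_i,e_j]$, so by (d) they are $\lambda$ and at most one other. Use $f_i,f_j$ as two of the local coordinates at $x$. By (e), $K$ is locally the product of $\R^{n-2}$ with an open wedge or half-plane, one side of which lies on $f_\lambda=0$. So $x$ is a limit of points of $D_\lambda\setminus W$. By the previous paragraph and compactness, $x$ lies on a segment $[x',\sigma x']$ with both endpoints in $W$. Since $x\in Z_{ij}$, (R) shows that $x$ is an endpoint. Hence $\sigma x\in W$. By density $\sigma W\subseteq W$, and equality holds because $\sigma$ is an involution.

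As a homeomorphism of $Z_{ij}$, the map $\sigma$ also preserves the boundary $W\setminus W^\circ$ of $W$. So every $[w]\in W\setminus W^\circ$ satisfies $f_k^h(w)=f_l^h(\sigma w)=0$ for some $k,l\notin\{i,j\}$. By (G4), $\dim(W\setminus W^\circ)\le n-4$. Therefore $W=W^\circ$.

Finally, let $x\in D_\lambda\cap D_\mu$. Apply Lemma~\ref{lem:contact} to $\lambda$ and $\mu$ with the same points $x_0,\dots,x_k$. Then $x_0\in W$, and all constraints in $\supp\mu$ vanish at $x_0$. So $\supp\mu\subseteq\{i,j\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
(1) By Proposition~\ref{prop:finite}(c), it remains to show that $F$ is bipartite. Let $P=\{i:e_i\in F\}$.

Suppose that $F$ meets an edge $[e_i,e_j]$ with $i,j\notin P$. Let $E$ be the union of the $D_\lambda$ over the members of $F$ on this edge. The set $E$ is closed and nonempty. By Lemma~\ref{lem:avoid} it is disjoint from the remaining sets $D_\mu$, $\mu\in F$. Since $\partial K$ is connected, $E=\partial K$. By (b) and (d), $F$ consists of at most two points on this edge.

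Otherwise, every edge whose interior meets $F$ has an endpoint in $F$. By (d), it has exactly one endpoint and exactly one interior point in $F$. So $F$ is bipartite in this case too.

(2) Let $x\in T\cap\partial K$ and $J=\{i:f_i(x)=0\}$, with $|J|\ge3$. A member of $F$ that vanishes at $x$ has its support in $J$, and by Lemma~\ref{lem:avoid} it is a vertex. By (b) there is an index $i\in J\cap P$. By (e), $K$ is given near $x$ by $f_j<0$, $j\in J\cap P$.

Suppose that some $k\in J$ is not in $P$. The $f_j$, $j\in J$, are among the local coordinates at $x$, so $\overline K$ contains a point with $f_i=0$ and $f_k>0$. But $Q_i$ is nonsingular, so $D_{e_i}\subseteq T$ by Lemma~\ref{lem:contact}. This is a contradiction. Hence $J\subseteq P$, and $K$ coincides with $S$ near $x$.
\end{proof}

\section{Perturbations of sphere constraints}\label{sec:perturb}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
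Start from \eqref{eq:torus} with $p(q+1)=\beta(m)$ and small $\varepsilon>0$. The conclusions of Lemma~\ref{lem:torus} persist for all nearby systems, by the implicit function theorem and the openness of PDLC. The $f_i$ stay strictly convex and the $g_j$ stay strictly concave. So nearby systems are nontrivial, each $f_i$ is good, and no $g_j$ is good. By Theorem~\ref{thm:upper} they satisfy \eqref{eq:exact}. A nonempty open set of them also satisfies (G1)--(G4). Take such a system, with $F$ as in Proposition~\ref{prop:finite}.

Near $x^{ij}$ there is a point of $T$ at which only $f_i$ vanishes. It lies in $\partial K$, and no $D_\lambda$ other than $D_{e_i}$ contains it. So $e_i\in F$. If $F$ missed the interior of $[e_i,e_{p+j}]$, then by (e) the set $K$ would coincide with $\{f_i<0\}$ near $x^{ij}$. Then $D_{e_i}$ would contain points with $g_j>0$, contrary to $D_{e_i}\subseteq T$. Hence $|F|\ge p+pq=\beta(m)$.

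Suppose that $K=\{x:\psi_1(x)<0,\dots,\psi_N(x)<0\}$ with $\deg\psi_a\le2$. The $\psi_a$ are nonzero, and their zero sets cover $\partial K$. Fix $\lambda\in F$. By (b), there is a nonempty relatively open subset of $\partial K$ on which $f_\lambda=0$ and all other members of $F$ are negative. So some $\psi_a$ and $f_\lambda$ have a common zero set of dimension $n-1$, and therefore a nonconstant common factor.

By (G2), $Q_\lambda$ has rank at least $n\ge3$, so $f_\lambda$ is irreducible of degree two. Hence $\psi_a$ is a scalar multiple of $f_\lambda$. The open subsets above show that no two of the $f_\lambda$, $\lambda\in F$, are proportional. Thus $N\ge|F|\ge\beta(m)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:unstable}]
The three functions in \eqref{eq:unstable} vanish at $u_3$. Their gradients there are $u_1+2u_3$, $u_2+2u_3$ and $-2u_3$. These are independent, with sum $c=u_1+u_2+2u_3$. The identity
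\[
f_1+f_2+f_3=\|x-u_3\|^2+c^\top(x-u_3)
\]
shows that $u_3$ is the unique maximizer of $c^\top x$ subject to $f_1,f_2,f_3\le0$.

Let $f_1',f_2',f_3'$ be a nearby system, with corresponding sets $S'$, $T'$ and $K'$. The constraint $f_1'$ keeps $T'$ uniformly bounded. By the implicit function theorem, the $f_i'$ have a common zero with independent gradients, which tends to $u_3$ as the perturbation tends to zero. So the system is nontrivial, and any maximizer $x'$ of $c^\top x$ on $T'$ also tends to $u_3$.

For small perturbations the three gradients at $x'$ are independent. The Karush--Kuhn--Tucker conditions give $c=\sum_i\kappa_i\nabla f_i'(x')$ with $\kappa_if_i'(x')=0$, and $\kappa$ tends to $(1,1,1)$. So all three constraints vanish at $x'$.

If the perturbed system is generic, then $T'=\overline{S'}$, and so $x'\in\overline{S'}\cap\partial K'$. If \eqref{eq:exact} held, Theorem~\ref{thm:generic}(2) would show that $f_3'$ is good. But its matrix has at least $n$ negative eigenvalues. So \eqref{eq:exact} fails.
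\end{proof}

\end{document}
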